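# Tight Bounds for Kernelized Contextual Recommendation: The Regret of CoRectron and the Price of Suboptimal Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual recommendation, a learner sees the actions a user takes but never their utilities. Sakaue (2026) extended this problem to kernels with CoRectron, a projection-free second-order perceptron. Its regret is $O(\gamma+\sqrt{(\lambda+\Delta)\gamma})$, where $\lambda$ is the regularization parameter, $\gamma$ is the kernel's maximal log-determinant, and $\Delta$ is the user's cumulative suboptimality. We determine how far this bound can be improved. For CoRectron, all of its terms are tight, for every continuous kernel with unit diagonal and every $\lambda\ge1$, and a smaller $\lambda$ does not help. For the problem itself, the bound can be polynomially loose. We find the minimax regret up to a universal constant for every continuous kernel, horizon and $\Delta$. One deterministic, projection-free, polynomial-time algorithm attains it without tuning. On smooth Matérn kernels with optimal feedback, this algorithm has bounded regret, while CoRectron has polynomial regret for every $\lambda$.

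## 1 Introduction

A recommender often learns what a user picked without learning how much the user valued it. *Contextual recommendation*, or *online inverse linear optimization*, models this situation [2, 7]. The user has a hidden vector $u$ in a Hilbert space. In round $t$, the learner recommends $\hat x_t$ from a feasible set and then sees the user's choice $x_t$. The regret is $R_T(u)=\sum_{t\le T}\langle u,x_t-\hat x_t\rangle$. The user may choose suboptimally, giving up at most $\Delta$ in total utility.

Sakaue [10] introduced CoRectron and applied it to utilities in a reproducing kernel Hilbert space (RKHS). For a fixed dimension of the base actions, its guarantee is

$$R_T(u)=O\Big(\gamma_T(\lambda)+\sqrt{(\lambda+\Delta)\gamma_T(\lambda)}\Big),\tag{1}$$

where $\gamma_T(\lambda)$ is the largest regularized log-determinant of $T$ contexts. In finite dimensions, $\gamma_T$ is logarithmic in $T$, and later algorithms have removed that logarithm. For kernels more is at stake, because $\gamma_T$ can be a power of $T$. We ask: *does the log-determinant come from the analysis, from the algorithm, or from the problem?* We show that it comes from the algorithm, and we identify what replaces it.

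**Table 1.** Worst-case regret, up to constant factors, for the Matérn-$\nu$ kernel on $[0,1]^p$. Here $\alpha=\nu/p$ and $0\le\Delta\le T$, and base actions have a fixed dimension $n\ge3$.

| Learner | Smoothness | Regret |
|---|---|---|
| CoRectron with the best $\lambda$ | any $\alpha$ | $T^{1/(2\alpha+2)}+\sqrt T\,(\Delta/T)^{\alpha/(2\alpha+1)}$ |
| Minimax (Algorithm 1) | $\alpha<1/2$ | $T^{1/2-\alpha}+\sqrt T\,(\Delta/T)^{2\alpha/(2\alpha+1)}$ |
| Minimax (Algorithm 1) | $\alpha=1/2$ | $\sqrt{\log T}+\sqrt\Delta\,\log^{1/4}(eT/\Delta)$ |
| Minimax (Algorithm 1) | $\alpha>1/2$ | $1+\sqrt\Delta$ |

### 1.1 Our contributions

1. **Tight lower bound for CoRectron.** For every continuous kernel with unit diagonal and every $\lambda\ge1$, CoRectron attains (1) on menus with at most two actions (Theorem 1). For $\lambda<1$, the lower bound for $\lambda=1$ still holds.
2. **Parameter-free template bound.** We give an algorithm whose regret is controlled by the Cholesky pivots of the observed residuals (Theorem 2). It needs neither $T$, $\Delta$ nor $\|u\|$.
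3. **Minimax price of suboptimal feedback.** For every continuous kernel, the minimax regret is of order
$$\min_{1\le m\le T}\Big\{\sqrt{T\Gamma_m/m}+\Delta\sqrt{m/T}\Big\},$$
where $\Gamma_m$ is the sum of the first $m$ squared pivots (Theorem 3).
4. **Polynomial separation.** For Matérn kernels, these results give Table 1 (Corollary 1).

**Core idea: turning improperness against the learner.** CoRectron saves time by letting its iterate grow without projection. We use rounds of zero regret to inflate the iterate to size about $\sqrt{\gamma_T/\lambda}$, in a direction orthogonal to the user's preference. Many contexts contribute to this growth, and the main step is to concentrate it at one context. The learner then needs as many rounds as (1) allows to change direction there.

**Regret analysis.** Our algorithm builds on the method of revoking metric updates [8]. We bound the cost of the updates that are never revoked by a sum of pivots, with no dependence on dimension and no logarithmic loss.

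**Robustness.** The number $m$ above counts the directions worth learning. The minimax lower bound runs $m$ planar random walks, each of at most $T/m$ steps. The algorithm competes with all values of $m$ at once.

**Organization.** Section 2 fixes the model. Section 3 treats CoRectron, and Section 4 presents the new algorithm. Section 5 determines the minimax regret. Section 6 discusses computation.

### 1.2 Related work

In $\mathbb R^d$ with optimal feedback, the bound $O(d\log T)$ [7, 10, 13] was improved to $O(d)$ [4, 6] and then to the optimal $O(\sqrt d)$ [11]. The method of [6] also handles general reward classes through covering numbers, without computational efficiency. Gupta et al. [8] obtained $O(\sqrt d)$ in polynomial time by revocation, and Zhou [16] reduced the cost per round to $O(d^2)$.

The closest upper bound is that of Sakaue [12]. It gives $O(\sqrt d+d^{1/4}\sqrt\Delta)$ without knowing $\Delta$, and extends to other finite-dimensional domains, including ellipsoids, through a mean width. These guarantees do not depend on the horizon, and the last row of Table 1 is of the same type. Theorem 3 also covers kernels for which no horizon-free bound exists, and gives the joint dependence on $T$ and $\Delta$.

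Our algorithm borrows revocation from [8] and the potential in Appendix A from [16]. Mixing base learners with rescaled inputs is an idea of [12]. Both [8] and [16] count unrevoked updates by a determinant in order to bound running time. We apply this count at every variance level to bound regret.

Orthogonal steps are known to make self-normalized sums large [5], and adaptive covariates are known to defeat least-squares confidence bounds [9]. Theorem 1 exploits related effects under the constraints of recommendation. Theorem 3 adapts the orthogonal adversary of online linear optimization [1].

## 2 Problem setting and background

Let $\mathcal V$ be a real Hilbert space. In round $t$, the learner sees a nonempty weakly compact set $\mathcal X_t\subseteq\mathcal V$ of diameter at most $1$. It recommends $\hat x_t\in\mathcal X_t$ and observes $x_t\in\mathcal X_t$. The *residual* is $g_t=x_t-\hat x_t$; this sign is opposite to that of [10]. Put

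$$r_t=\langle u,g_t\rangle,\qquad R_T(u)=\sum_{t\le T}r_t,\qquad \Delta_T(u)=\sum_{t\le T}\max_{x\in\mathcal X_t}\langle u,x-x_t\rangle .$$

The negative part of $r_t$ is at most the $t$-th term of $\Delta_T(u)$. Hence

$$\textstyle\sum_{t\le T}|r_t|\le R_T(u)+2\Delta_T(u).\tag{2}$$

We write $a\otimes a$ for the operator $w\mapsto\langle a,w\rangle a$, and $\|w\|_A^2=\langle w,Aw\rangle$. The Euclidean norm is $|\cdot|$. The letter $C$ denotes universal constants.

**Kernel model.** Let $k$ be a continuous positive semidefinite kernel on a compact metric space $\mathcal Z$, with $\max_z k(z,z)=1$. Let $\mathcal H$ be its RKHS, let $k_z=k(\cdot,z)$, and take $\mathcal V=\mathcal H^n$. This is the model of [10] with matrix kernel $kI_n$.

Each round has a context $z_t$ and a compact *menu* in $\mathbb R^n$ of diameter at most $1$. A base action $v$ is lifted to $k_{z_t}v\in\mathcal V$. Thus $\langle w,k_zv\rangle=\langle w(z),v\rangle$ and $|w(z)|\le\|w\|$.

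For $0\le\Delta\le T$, a *$(T,\Delta)$-instance* consists of a vector $u$ with $\|u\|\le1$ and a fixed sequence of $T$ contexts, menus and user actions with $\Delta_T(u)\le\Delta$. Shorter sequences can be padded with singleton menus.

**CoRectron.** Given $\lambda>0$, let

$$A_t=\lambda I+\sum_{s\le t}g_s\otimes g_s,\qquad \zeta_t=\sum_{s\le t}g_s,\qquad w_t=A_t^{-1}\zeta_t .$$

In round $t$, CoRectron recommends a maximizer of $\langle w_{t-1},\cdot\rangle$. Put $H_T=\log\det(A_T/\lambda)$. The elliptical potential lemma [10, Lemma 3] states that $\sum_{t\le T}\langle g_t,A_t^{-1}g_t\rangle\le H_T$. On every $(T,\Delta)$-instance, [10, Theorem 2] gives

$$R_T(u)\le H_T+\sqrt{\lambda H_T}+\sqrt{2\Delta H_T}.$$

Define

$$\gamma_T(\lambda)=\max_{z_1,\dots,z_T}\log\det\big(I+\lambda^{-1}(k(z_i,z_j))_{i,j}\big).$$

By Cauchy–Schwarz,

$$(k_zv)\otimes(k_zv)\preceq|v|^2\,k_z\otimes k_z,\tag{3}$$

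where the right side acts on each coordinate of $\mathcal H^n$. So $H_T\le n\gamma_T(\lambda)$, which yields (1).

## 3 Lower bound for CoRectron

In this section, assume $k(z,z)=1$ for all $z$. Let $N_k$ be the least number of sets of the form $\{z:k(z,z_*)\ge1/2\}$ that cover $\mathcal Z$. It is finite by compactness.

**Theorem 1 (Tightness for CoRectron).** *Let $n\ge3$. There is $c>0$, depending only on $N_k$, with the following property. For all $T\ge12$, $\Delta\in[0,T]$ and $\lambda>0$, and every deterministic tie-breaking rule, some $(T,\Delta)$-instance with menus of size at most two gives CoRectron regret*

$$R_T(u)\ge c\Big(\gamma+\sqrt{(\bar\lambda+\Delta)\gamma}\Big),\qquad\text{where }\ \bar\lambda=\max\{\lambda,1\},\quad \gamma=\gamma_T(\bar\lambda).$$

Call a round *orthogonal* if $\langle w_{t-1},g_t\rangle=0$. Call a sequence of residuals $g_t=k_{z_t}v_t$ *admissible* if $|v_t|<1$ for all $t$ and

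$$\langle w_{t-1}(z_t),v_t\rangle\le0,\qquad w_{t-1}(z_t)\ne0\qquad(t\ge2).$$

Let $E=\operatorname{span}(e_1,e_2)\subset\mathbb R^n$.

*Proof.* We build an admissible sequence in three phases and then realize it by menus. Lemmas 1 and 2 are proved afterwards.

**Phase 1: inflation.** Lemma 2 provides a context $z_*$ and an admissible sequence of at most $T/3$ rounds with all $v_t\in E$. Its last iterate $w_*$ satisfies

$$\lambda M^2\ge 2^{-23}\gamma/N_k,\qquad\text{where } M=|w_*(z_*)|.\tag{4}$$

Set $u=k_{z_*}e_3$, a unit vector. Then $r_t=0$ throughout this phase, and $\langle u,w_*\rangle=0$. All later rounds use the context $z_*$.

**Phase 2: stiffening.** Play $\lfloor\Delta/6\rfloor$ pairs of rounds, with residuals $u/2$ and $-u/2$. The vector $u$ remains an eigenvector of $A_t$.

The first round of a pair is orthogonal, so by (6) it adds a positive multiple of $u$ to $w_*$. The second round is therefore admissible. The pair changes neither $\zeta_t$ nor $A_tw_*$, so the iterate returns to $w_*$. Its net regret is zero.

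Let $A_*$ be the operator at the end of this phase. Then $A_*u=\Lambda u$, where $\Lambda=\lambda+\lfloor\Delta/6\rfloor/2$.

**Phase 3: slow recovery.** Suppose that the current iterate $w$ satisfies

$$\|w-w_*\|_{A_*}\le\sqrt\lambda\,M/2.\tag{5}$$

Write $w(z_*)=y+\beta e_3$ with $y\in E$. Since $A_*\succeq\lambda I$, we have $|y|\ge M/2$. Also,

$$|\beta|=|\langle u,w-w_*\rangle|\le\sqrt{\lambda/\Lambda}\;M/2.$$

Hence $|\beta|/|y|\le\sqrt{\lambda/\Lambda}\le1$. Play

$$v=\tfrac12\big(e_3-\beta y/|y|^2\big).$$

This round is orthogonal and admissible, and its regret is $1/2$. Its residual $g$ satisfies

$$\|g\|_{A_*^{-1}}^2\le\frac14\Big(\frac1\Lambda+\frac{\beta^2}{\lambda|y|^2}\Big)\le\frac1\Lambda .$$

After $j$ such rounds, (7) gives $\|w-w_*\|_{A_*}\le\min\{\sqrt j,\ j/\sqrt\Lambda\}$. So (5) persists while

$$j\le J:=\max\big\{\lambda M^2/4,\ \sqrt{\Lambda\lambda}\,M/2\big\}.$$

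We can thus play $\min\{\lfloor J\rfloor+1,\lfloor T/3\rfloor\}$ rounds, each of regret $1/2$.

Both entries of this minimum are at least a constant multiple of $\gamma+\sqrt{(\bar\lambda+\Delta)\gamma}$. For the first, use (4), $\bar\lambda+\Delta\le12(\Lambda+1)$ and $\sqrt\gamma\le1+\gamma$. For the second, $\gamma\le T/\bar\lambda$ shows that the target is at most $3T$.

**Realization by menus.** In round 1, offer $\{0,v_1\}$ and let the user take the action that is not recommended. If this produces the base residual $-v_1$, negate the $E$-components of the whole sequence. This symmetry fixes $u$.

In round $t\ge2$, offer $\{0,v_t'\}$ and let the user take $v_t'$, where

$$v_t'=v_t-\delta^{\,T+1-t}\,w_{t-1}(z_t)$$

and $w_{t-1}$ is the unperturbed iterate. As $\delta\downarrow0$, the iterate $w'_{t-1}$ generated by the perturbed residuals differs from $w_{t-1}$ by $O(\delta^{T+2-t})$. Admissibility then gives $\langle w'_{t-1}(z_t),v_t'\rangle<0$ for small $\delta$. By induction, CoRectron recommends $0$ in each of these rounds.

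In Phase 1 the menus lie in $E$, so the user is indifferent. In the other phases, each $r_t$ changes by $o(1)$. Only the second rounds of the pairs in Phase 2 are suboptimal, each by $1/2+o(1)$. Hence $\Delta_T(u)\le\Delta$, and the total regret changes by $o(1)$. ∎

### 3.1 Orthogonal rounds

Write $\kappa_t=\langle g_t,A_t^{-1}g_t\rangle$ and $\Phi_t=\|w_t\|_{A_t}^2=\langle w_t,\zeta_t\rangle$. The latter is the cumulative potential of [10].

**Lemma 1.** *In an orthogonal round,*

$$w_t=w_{t-1}+A_t^{-1}g_t,\qquad\langle w_t,g_t\rangle=\kappa_t,\qquad\Phi_t=\Phi_{t-1}+\kappa_t.\tag{6}$$

*If rounds $s+1,\dots,t$ are orthogonal, then*

$$\|w_t-w_s\|_{A_s}\le\min\Big\{\sqrt{t-s},\ \sum_{i=s+1}^t\|g_i\|_{A_s^{-1}}\Big\}.\tag{7}$$

*Proof.* Orthogonality gives $A_tw_{t-1}=\zeta_{t-1}$, which is the first identity in (6). Taking its inner product with $g_t$ and with $\zeta_t$ gives the other two.

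The second bound in (7) follows from $\|A_i^{-1}g_i\|_{A_s}\le\|g_i\|_{A_i^{-1}}\le\|g_i\|_{A_s^{-1}}$. For the first, consider

$$L_t(w)=\lambda\|w\|^2+\sum_{i\le t}(1-\langle w,g_i\rangle)^2=\|w-w_t\|_{A_t}^2+t-\Phi_t.$$

The inequalities $L_s(w_t)\le L_t(w_t)$ and $\Phi_t\ge\Phi_s$ give $\|w_t-w_s\|_{A_s}^2\le t-s$. ∎

### 3.2 Inflating the iterate at one context

**Lemma 2 (Inflation).** *In the setting of Theorem 1, there are a context $z_*$ and an admissible sequence of at most $T/3$ orthogonal rounds, with all $v_t\in E$, whose last iterate $w_*$ satisfies (4).*

*Proof.* **Contexts.** Take $T$ points attaining $\gamma$. Split them into at most $24N_k$ groups, each of size at most $\lfloor T/12\rfloor$ and contained in one covering set. By Fischer's determinant inequality, some group has log-determinant at least $\gamma/(24N_k)$.

Prepend the center $z_*$ of its covering set; this cannot decrease the log-determinant. We obtain points $\bar z_1=z_*,\bar z_2,\dots,\bar z_N$ with $2N\le T/3$ and $k(\bar z_i,z_*)\ge1/2$. Let $K$ be their kernel matrix, and put

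$$\ell=\tfrac18\sqrt{\lambda/\bar\lambda},\qquad G=\log\det(I+2\ell^2K/\lambda),\qquad W=\sqrt{2G/\lambda},\qquad\chi=\frac1{256W}.$$

Since $2\ell^2/\lambda=1/(32\bar\lambda)$, concavity gives $G\ge\gamma/(32\cdot24N_k)\ge2^{-10}\gamma/N_k$.

**Residuals.** Rounds $2i-1$ and $2i$ use the context $\bar z_i$. In round $t$, choose a unit vector $d_t\in E$ orthogonal to $w_{t-1}(z_t)$, with $\langle d_t,e_1\rangle\ge0$. Set $v_t=\ell_td_t$, where

$$\ell_t\in[\bar\ell_t/2,\bar\ell_t],\qquad \bar\ell_t=\min\{\ell,\ \chi/\langle d_t,e_1\rangle\},$$

and $\chi/0=\infty$.

We choose $\ell_t$ so that $w_t(\bar z_i)\ne0$ for all $i$, which makes the sequence admissible. For $t=1$ this is automatic, because $k(\bar z_i,z_*)>0$. For $t\ge2$, the Sherman–Morrison formula shows that $w_t-w_{t-1}$ is a fixed vector times $\ell_t/(1+b\ell_t^2)$, for some $b>0$. So only finitely many lengths are excluded.

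All iterates take values in $E$. By (6), the elliptical potential lemma, and (3) applied to two coordinates,

$$\Phi_t\le2G,\qquad\text{and hence}\qquad |w_t(z)|\le W\ \text{ for all } z.\tag{8}$$

**Progress in one pair.** Let $f=k_{z_*}e_1$ and $\xi_t=\langle f,g_t\rangle$. The choice of $\ell_t$ gives

$$\tfrac14\min\{\chi,\ \ell\langle d_t,e_1\rangle\}\le\xi_t\le\chi.\tag{9}$$

Define

$$\mu_i=\ell^2\Big\langle k_{\bar z_i},\Big(\lambda I+2\ell^2\sum_{j<i}k_{\bar z_j}\otimes k_{\bar z_j}\Big)^{-1}k_{\bar z_i}\Big\rangle .$$

Then $\mu_i\le1/64$, so $\mu_i/(4W)\le\chi$. Also, $G=\sum_i\log(1+2\mu_i)\le2\sum_i\mu_i$. We claim that, for $t=2i-1$,

$$\xi_t+\xi_{t+1}\ge\mu_i/(16W).\tag{10}$$

If $\bar\ell_t<\ell$, then $\xi_t\ge\chi/4$, which suffices. Otherwise $\ell_t\ge\ell/2$. By (3),

$$(\ell_t/\ell)^2\mu_i\le\langle g_t,A_{t-1}^{-1}g_t\rangle\le1,$$

so $\kappa_t\ge(\ell_t/\ell)^2\mu_i/2$. It follows from (6) that $\langle w_t(\bar z_i),d_t\rangle=\kappa_t/\ell_t\ge\mu_i/(4\ell)$.

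The next direction $d_{t+1}$ is orthogonal to $w_t(\bar z_i)$ in the plane $E$. Therefore

$$\langle d_t,e_1\rangle+\langle d_{t+1},e_1\rangle\ge|\det(d_t,d_{t+1})|=\frac{\langle w_t(\bar z_i),d_t\rangle}{|w_t(\bar z_i)|}\ge\frac{\mu_i}{4\ell W}.$$

Together with (9), this proves (10). Summing over pairs gives $P:=\sum_t\xi_t\ge G/(32W)$.

**From progress to the iterate.** Let $w_*=w_{2N}$. We have $\sum_t\xi_t^2\le\chi P$ by (9), and $\sum_t\langle w_*,g_t\rangle^2\le2G$ by (8). Hence

$$P=\langle f,A_{2N}w_*\rangle=\lambda\langle f,w_*\rangle+\sum_t\xi_t\langle w_*,g_t\rangle\le\lambda M+\sqrt{2\chi GP}.$$

Since $2\chi G=G/(128W)\le P/4$, we get $\lambda M\ge P/2\ge G/(64W)$. Thus $\lambda M^2\ge2^{-13}G$, which gives (4). ∎

## 4 A parameter-free algorithm

### 4.1 Algorithm description

A *base learner* has a parameter $\eta\le1/16$, and we write $\tau=\eta^2/2$. It keeps an iterate $w$, initially $0$, and a list of *live records*, initially empty. The record created in round $i$ stores a vector $a_i$, a variance $q_i>0$ and the iterate $w_i$. The preconditioner is

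$$A=I+\tau\sum_{i\text{ live}}a_i\otimes a_i/q_i.$$

On receiving $g_t$, the base learner takes four steps.

1. Set $y_t=\langle w_{t-1},g_t\rangle$ and $a_t=(1-3\eta\operatorname{sign}y_t)\,g_t$.
2. Move $w$ with velocity $A^{-1}a_t$ for one unit of time. Whenever a live record $i$ reaches $|\langle a_i,w-w_i\rangle|=2q_i/\eta$, delete it and continue with the new $A$. Call the endpoint $w_t$.
3. If $a_t\ne0$, compute $q_t=\langle a_t,A^{-1}a_t\rangle$ and then add record $t$.
4. Let $Q_t$ be the largest value of $\sum_{i\text{ live}}q_i$ at the end of any round so far, with $Q_0=0$. Set
$$Z_t=\sum_{s\le t}(y_s-\eta|y_s|),\qquad D_t=\sqrt{2Z_t+4Q_t+8},\qquad Y_t=\sum_{s\le t}\frac{y_s-\eta|y_s|}{D_{s-1}}.$$

Lemma 4 shows that $D_t$ is well defined and that $\|w_t\|\le D_t$.

> **Algorithm 1.** For $j\ge1$, let $\eta_j=2^{-j-3}$ and $\beta_j=\eta_j/32$. Start base learner $j$, with parameter $\eta_j$, in round $2^{j-1}$. In each round, let $J$ be the number of started learners, and let $w^{(j)},D^{(j)},Y^{(j)}$ be their current values.
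>
> 1. Put $\Psi_{J+1}=0$. For $j=J,\dots,1$, put
> $$\Psi_j=\frac1{\beta_j}\log\frac{e^{\beta_jY^{(j)}}+e^{\beta_j\Psi_{j+1}}}2,\qquad\pi_j=\frac{e^{\beta_jY^{(j)}}}{e^{\beta_jY^{(j)}}+e^{\beta_j\Psi_{j+1}}}.$$
> 2. Set $\omega_j=\pi_j\prod_{i<j}(1-\pi_i)$ and $\hat w_t=\sum_j\omega_jw^{(j)}/D^{(j)}$.
> 3. Recommend $\hat x_t\in\arg\max_{x\in\mathcal X_t}\langle\hat w_t,x\rangle$. Observe $x_t$ and send $g_t$ to all started learners.

### 4.2 Template regret bound

A nonincreasing sequence $(\rho_i)$ is a *profile* of a set of vectors if there are $b_1,b_2,\ldots\in\mathcal V$ such that, for each $i$, every vector in the set lies within $\rho_i$ of $\operatorname{span}(b_1,\dots,b_{i-1})$. One example is the diagonal of the pivoted Cholesky factor of the Gram matrix.

**Theorem 2 (Template bound).** *Consider any run of Algorithm 1, possibly against an adaptive environment. For every $T$, every $u\in\mathcal V$, every profile $(\rho_i)$ of $g_1,\dots,g_T$, and every integer $1\le m\le T$,*

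$$R_T(u)\le C\|u\|\sqrt{\frac Tm\Big(1+\sum_{i\le m}\rho_i^2\Big)}+C\sqrt{\frac mT}\,\Delta_T(u).$$

*Proof.* Choose $j$ so that $\eta=\eta_j$ satisfies $\eta\le\frac1{16}\sqrt{m/T}<2\eta$. Fewer than $1/\eta$ rounds precede the start of learner $j$, and each has $r_t\le\|u\|$. Lemma 4 below then gives

$$\sum_{t\le T}(r_t-5\eta|r_t|)\le\|u\|\big(1/\eta+3+Y_T+3\sqrt{Q_T}\big).$$

Lemma 5 gives $Y_T\le45/\eta$. The inputs $a_t$ have the profile $(2\rho_i)$, and $\tau T\le m$. So Lemma 7 gives $Q_T\le C\eta^{-2}\sum_{i\le m}\rho_i^2$. By (2), the left side is at least $(1-5\eta)R_T(u)-10\eta\Delta_T(u)$. Rearranging proves the claim. ∎

#### 4.2.1 The base learner

The next lemma is a variant of the revocation analyses in [8, 12, 16]. Appendix A proves it.

**Lemma 3 (Revocation inequality).** *For any $u$, let $\tilde r_t=\langle a_t,u-w_{t-1}\rangle$. Then*

$$\sum_{t\le T}(\tilde r_t-\eta|\tilde r_t|)+\tfrac12\|u-w_T\|^2\le\tfrac12\|u\|^2+Q_T.$$

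**Lemma 4.** *We have $\|w_t\|^2\le2(Z_t+Q_t)\le D_t^2$. Moreover, summing over the rounds that the base learner has seen,*

$$\sum_t(r_t-5\eta|r_t|)\le\|u\|\big(3+Y_T+3\sqrt{Q_T}\big).$$

*Proof.* We have $\tilde r_t=(1-3\eta\operatorname{sign}y_t)(r_t-y_t)$, and the first factor lies in $(0,2)$. Hence

$$\tilde r_t-\eta|\tilde r_t|\ge r_t-3\eta|r_t|-y_t+3\eta|y_t|-2\eta(|r_t|+|y_t|).$$

The right side equals $(r_t-5\eta|r_t|)-(y_t-\eta|y_t|)$. So Lemma 3 gives

$$\sum_t(r_t-5\eta|r_t|)+\tfrac12\|u-w_T\|^2\le\tfrac12\|u\|^2+Z_T+Q_T .$$

Taking $u=0$ proves the first claim. Replacing $u$ by $cu$ and optimizing over $c>0$ bounds the sum by $\|u\|\sqrt{2(Z_T+Q_T)}\le\|u\|D_T$.

It remains to bound $D_T$. Since $Q_t-Q_{t-1}\le\|a_t\|^2\le4$, we have $D_{t-1}^2\ge2Q_{t-1}+8\ge2Q_t$. Therefore

$$D_t-D_{t-1}\le\frac{D_t^2-D_{t-1}^2}{2D_{t-1}}\le Y_t-Y_{t-1}+3\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$

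Sum this over $t$ and use $D_0<3$. ∎

#### 4.2.2 Mixing the base learners

**Lemma 5.** *At all times, $Y^{(j)}\le45/\eta_j$.*

*Proof.* We show that $\Psi_1$ never increases. Starting a new learner does not change it, so fix a round.

Let $\bar y_j=\langle w^{(j)},g_t\rangle/D^{(j)}\in[-1,1]$. The increment of $Y^{(j)}$ is $b_j=\bar y_j-\eta_j|\bar y_j|$, and $|b_j|\le2|\bar y_j|\le2$. Optimality of $\hat x_t$ gives $\sum_j\omega_j\bar y_j\le0$. Hence

$$S:=-\sum_j\omega_jb_j\ge\tfrac12\sum_j\eta_j\omega_j|b_j|.\tag{11}$$

The increments $\psi_j$ of $\Psi_j$ satisfy $\psi_{J+1}=0$ and

$$e^{\beta_j\psi_j}=\pi_je^{\beta_jb_j}+(1-\pi_j)e^{\beta_j\psi_{j+1}}.$$

In particular, $|\psi_j|\le2$. Put $U_j=\psi_j\prod_{i<j}(1-\pi_i)$. Jensen's inequality, and $e^x\le1+x+x^2$ for $|x|\le1$, give

$$U_j=\omega_jb_j+U_{j+1}+\varepsilon_j,\qquad0\le\varepsilon_j\le2\beta_j\big(\omega_j|b_j|+|U_{j+1}|\big).$$

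Let $\varepsilon=\sum_j\varepsilon_j$. Since $U_{j+1}=-S-\sum_{i\le j}\omega_ib_i+\sum_{i>j}\varepsilon_i$, we get

$$\varepsilon_j\le2\beta_j\Big(S+\varepsilon+2\sum_{i\le j}\omega_i|b_i|\Big).$$

Sum over $j$, using $\sum_{j\ge i}\beta_j\le2\beta_i$ and (11):

$$\varepsilon\le4\beta_1(S+\varepsilon)+8\sum_i\beta_i\omega_i|b_i|\le\frac{S+\varepsilon}{128}+\frac S2 .$$

Thus $\varepsilon\le S$, and $\psi_1=\varepsilon-S\le0$.

So $\Psi_1\le0$ at all times. By definition, $\max\{Y^{(j)},\Psi_{j+1}\}\le\Psi_j+(\log2)/\beta_j$. Hence $Y^{(j)}\le\sum_{i\le j}(\log2)/\beta_i\le45/\eta_j$. ∎

#### 4.2.3 The variance of the live records

**Lemma 6 (Block determinant bound).** *If $a_1,\dots,a_N$ have the profile $(\rho_i)$, then for all $c>0$ and all integers $L\ge0$,*

$$\log\det\Big(I+c\sum_ia_i\otimes a_i\Big)\le\sum_{l=0}^{L-1}2^l\log\Big(1+\frac{cN\rho_{2^l}^2}{2^l}\Big)+cN\rho_{2^L}^2.$$

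*Proof.* Let $V_l=\operatorname{span}(b_i:i<2^l)$. Split the space into the orthogonal blocks $V_{l+1}\cap V_l^\perp$ for $l<L$, and a last block $V_L^\perp$. The compression of $\sum_ia_i\otimes a_i$ to block $l$ has trace at most $N\rho_{2^l}^2$. For $l<L$, this block has dimension at most $2^l$. Apply Fischer's inequality, then the AM–GM inequality on each block $l<L$, and $\log(1+x)\le x$ on the last block. ∎

**Lemma 7.** *Suppose that a base learner has received at most $T$ inputs, with profile $(\rho_i)$. If $m\ge\tau T$ is an integer, then*

$$\sum_{i\text{ live}}q_i\le\frac C\tau\sum_{i\le m}\rho_i^2 .$$

*Proof.* Let $\theta_N$ be the $N$-th largest live variance. Start from $I$ and insert the $N$ records with the largest variances, in order of creation. Just before record $i$ is inserted, the operator is dominated by the preconditioner that defined $q_i$, because the earlier records were live at that time. So each insertion multiplies the determinant by at least $1+\tau$. With $x=\tau N$, and summing over these $N$ records,

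$$\frac x2\le N\log(1+\tau)\le\log\det\Big(I+\frac\tau{\theta_N}\sum_ia_i\otimes a_i\Big).$$

Suppose that $x\ge1$, and choose $L$ with $2^L\le x<2^{L+1}$. Put

$$x_l=x/2^l,\qquad \sigma=\theta_N^{-1}\max_{0\le l\le L}x_l^{-2}\rho_{2^l}^2.$$

Apply Lemma 6 and divide by $x$. Using $\log(1+y)\le4y^{1/4}$ and $x_l\ge2^{L-l}$, we obtain

$$\frac12\le\sum_{l<L}\frac{\log(1+\sigma x_l^3)}{x_l}+4\sigma\le22\sigma^{1/4}+4\sigma .$$

So $\sigma$ is at least a positive universal constant, which means that

$$\theta_N\le C\sum_{l:\,2^l\le\tau N}\Big(\frac{2^l}{\tau N}\Big)^2\rho_{2^l}^2 .$$

For $N<1/\tau$, use $\theta_N\le\rho_1^2$ instead. Now sum over $N\le T$. Since $\sum_{N\ge y}(y/N)^2\le2y$ for $y\ge1$,

$$\sum_N\theta_N\le\frac C\tau\sum_{l:\,2^l\le m}2^l\rho_{2^l}^2\le\frac{2C}\tau\sum_{i\le m}\rho_i^2.\qquad∎$$

## 5 Application to kernel models

### 5.1 Minimax regret

Choose contexts greedily: $\bar z_l$ maximizes the distance from $k_z$ to $\operatorname{span}(k_{\bar z_1},\dots,k_{\bar z_{l-1}})$. Call this distance the $l$-th *pivot* $s_l$, so that $1=s_1\ge s_2\ge\cdots$. Define

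$$\Gamma_m=\sum_{i\le m}s_{\lceil i/n\rceil}^2,\qquad\mathfrak B(T,\Delta)=\min_{1\le m\le T}\Big\{\sqrt{T\Gamma_m/m}+\Delta\sqrt{m/T}\Big\}.$$

**Theorem 3 (Minimax regret).** *Let $n\ge2$, $T\ge1$ and $0\le\Delta\le T$.*

1. *Algorithm 1 has regret at most $C\,\mathfrak B(T,\Delta)$ on every $(T,\Delta)$-instance.*
2. *Every learner has expected regret at least $\mathfrak B(T,\Delta)/114$ on some $(T,\Delta)$-instance. The learner may randomize, may know $k$, $T$ and $\Delta$, and may recommend any feasible action.*

*Proof.* List the vectors $k_{\bar z_l}e_1,\dots,k_{\bar z_l}e_n$ for $l=1,2,\dots$. This list shows that $(s_{\lceil i/n\rceil})$ is a profile of all possible residuals. Since $\Gamma_m\ge1$, Theorem 2 gives the first claim.

For the second claim, fix $m\le T$. We construct a random instance, independent of the learner, such that

$$\mathbb E R_T(u)\ge\tfrac1{40}\sqrt{T\Gamma_m/m}\qquad\text{and, always,}\qquad\Delta_T(u)\le T\sqrt{\Gamma_m}/m.\tag{12}$$

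When $m=T$, it also has $\Delta_T(u)=0$.

**Construction.** Let $n'=\lfloor n/2\rfloor$ and $b=\lfloor T/m\rfloor$. Phase $i\le m$ uses the context $\bar z_{l(i)}$, where $l(i)=\lceil i/n'\rceil$, and a plane $E_i\subseteq\mathbb R^n$. Phases that share a context use mutually orthogonal planes. Put

$$\sigma_i=s_{l(i)},\qquad\Gamma'=\sum_{i\le m}\sigma_i^2,\qquad\theta_i=\frac{\sigma_i}{4\sqrt{b\Gamma'}}.$$

Since $n'\le n\le3n'$, we have $\sigma_i\le s_{\lceil i/n\rceil}\le\sigma_{\lceil i/3\rceil}$. Hence $\Gamma_m/3\le\Gamma'\le\Gamma_m$.

Skip phases with $\sigma_i=0$. Let $f_1,f_2,\dots$ be the Gram–Schmidt orthonormalization of the $k_{\bar z_l}$ with $s_l>0$. Then $f_l(\bar z_l)=s_l$, and $f_{l'}(\bar z_l)=0$ for $l'>l$.

Start with $u_0=0$. In a round $t$ of phase $i$, choose a unit vector $v_t\in E_i$ orthogonal to $u_{t-1}(z_t)$. Offer the menu $\{\pm v_t/2\}$. The user takes $\epsilon_tv_t/2$, where $\epsilon_t$ is a fresh uniform sign. Set

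$$u_t=u_{t-1}+\theta_i\epsilon_tf_{l(i)}v_t.$$

The phase ends after $b$ rounds, or as soon as its walk $\sum\epsilon_tv_t$ has norm at least $\sqrt b$. The walk therefore always has norm at most $2\sqrt b$. Let $S_i$ be its final position and $N_i$ its number of steps.

The hidden vector is the final value $u=\sum_i\theta_if_{l(i)}S_i$. The summands are orthogonal, so $\|u\|^2\le4b\sum_i\theta_i^2\le1$.

**Suboptimality.** Consider a round $t$ of phase $i$, and let $S$ be the position of the walk just before it. Later phases contribute nothing to $\langle u(z_t),v_t\rangle$, and neither does $u_{t-1}$. Thus

$$\langle u(z_t),v_t\rangle=\theta_i\sigma_i\langle S_i-S,v_t\rangle .$$

Its absolute value is at most $4\sqrt b\,\theta_i\sigma_i=\sigma_i^2/\sqrt{\Gamma'}$. Summing gives $\Delta_T(u)\le b\sqrt{\Gamma'}$. If $b=1$, the inner product has the sign $\epsilon_t$, so every user action is optimal.

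**Regret.** The process $(u_t)$ is a martingale, also conditionally on the learner's random seed. The recommendation is fixed before $\epsilon_t$ is drawn and is orthogonal to $u_{t-1}(z_t)$. So its conditional expected utility is $0$. The user's action has conditional expected utility $\langle u_t(z_t),\epsilon_tv_t/2\rangle=\theta_i\sigma_i/2$.

Optional stopping gives $\mathbb EN_i=\mathbb E|S_i|^2$. Since $N_i+|S_i|^2\ge b$, we get $\mathbb EN_i\ge b/2$. Therefore

$$\mathbb ER_T(u)\ge\frac b4\sum_i\theta_i\sigma_i=\frac{\sqrt{b\Gamma'}}{16}.$$

With $b\ge T/(2m)$ and $\Gamma'\ge\Gamma_m/3$, this proves (12).

**Choice of $m$.** Let $m_*$ be the largest $m\le T$ with $T\sqrt{\Gamma_m}/m\ge\Delta$. It exists because $\Delta\le T$. Then $\mathfrak B(T,\Delta)\le2\sqrt{T\Gamma_{m_*}/m_*}$.

Use the construction with $m=\min\{m_*+1,T\}$. Every outcome is a $(T,\Delta)$-instance. The expected regret is at least $\frac1{40\sqrt2}\sqrt{T\Gamma_{m_*}/m_*}\ge\mathfrak B(T,\Delta)/114$. Some fixed outcome does at least as well. ∎

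### 5.2 Instantiating the bounds

**Corollary 1.** *Fix $n\ge3$ and $\mathcal Z=[0,1]^p$, and let $T\ge12$. The constants below may depend on $n$ and on the kernel.*

1. ***Matérn kernels.*** *All rates in Table 1 hold. In particular, under optimal feedback, CoRectron has worst-case regret $\Omega(T^{p/(2\nu+2p)})$ for every $\lambda>0$. The minimax regret under optimal feedback is bounded in $T$ exactly when $\nu>p/2$.*
2. ***Gaussian kernel.*** *The minimax regret is $\Theta(1+\sqrt\Delta)$.*

Appendix B gives the calculations. For $\nu<p/2$, the optimal exponent of $\Delta/T$ is exactly twice that of CoRectron.

## 6 Implementation and computational considerations

All iterates of Algorithm 1 lie in the span of the past residuals. Incremental Gram–Schmidt maintains coordinates for this span with $O(t)$ kernel-vector products and $O(t^2)$ arithmetic operations in round $t$.

In these coordinates, each insertion or deletion updates $A^{-1}$ by the Sherman–Morrison formula in $O(t^2)$ operations. Finding the next deletion time has the same cost. A record is deleted at most once, so a base learner moves along at most $2T$ straight segments in total.

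Over $T$ rounds, Algorithm 1 thus uses $O(T^3\log T)$ exact real operations, $O(T^2)$ kernel-vector products, and one linear optimization per round. This is within a logarithmic factor of kernelized CoRectron. It performs no projection.

## 7 Conclusion

The log-determinant bound of [10] gives the worst-case regret of kernelized CoRectron up to constants. The minimax regret is governed instead by sums of squared pivots, and it can be polynomially smaller at nearly the same computational cost.

Several limitations remain. Theorem 1 needs $n\ge3$, its constant depends on the kernel, and it may be loose for $\lambda<1$. The lower bound in Theorem 3 is for kernels $kI_n$ with $n\ge2$. We normalize by norms, whereas the bound of [10] can also exploit a payoff range much smaller than $\|u\|$. Finally, our constants are large, and the results do not predict which algorithm is better on typical data.

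## Appendix A. Proof of Lemma 3

We adapt the potential of Zhou [16]. For a live record $i$, put $h_i=2q_i/\eta$ and $p_i(w)=\langle a_i,w-w_i\rangle$. Define

$$V=\|u-w\|^2+\sum_{i\text{ live}}V_i,\qquad V_i=\frac\tau{q_i}\Big[\big(p_i(w)-p_i(u)\big)^2-\big(h_i-|p_i(u)|\big)^2\Big].$$

Note that $\tau h_i/q_i=\eta$ and $\tau h_i^2/q_i=2q_i$.

**Deletion.** When $|p_i(w)|=h_i$, the reverse triangle inequality gives $V_i\ge0$. So deleting the record does not increase $V$.

**Motion.** Let $s\in[0,1]$ be the time within round $t$, where $a_t\neq0$, and let $\xi(s)=\langle a_t,w(s)-w_{t-1}\rangle$. The operator $A$ only decreases during the motion, so $0\le\xi(s)\le sq_t$. Between deletions, $V$ equals $\|u-w\|_A^2$ plus a constant, and its derivative is $-2\tilde r_t+2\xi(s)$. The motion therefore changes $V$ by at most $-2\tilde r_t+q_t$.

**Insertion.** The new record has $p_t(w_t)=0$ and $p_t(u)=\tilde r_t-\xi(1)$. It adds

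$$2\eta|p_t(u)|-2q_t\le2\eta|\tilde r_t|+2\eta q_t-2q_t\le2\eta|\tilde r_t|-q_t.$$

Thus each round changes $V$ by at most $-2(\tilde r_t-\eta|\tilde r_t|)$. Initially $V=\|u\|^2$. Every live record has $|p_i(w)|\le h_i$, so

$$V_i=\frac\tau{q_i}\Big[p_i(w)^2-2p_i(w)p_i(u)+2h_i|p_i(u)|-h_i^2\Big]\ge-2q_i.$$

The final value of $V$ is therefore at least $\|u-w_T\|^2-2Q_T$. The lemma follows. ∎

## Appendix B. Proof of Corollary 1

**Pivots.** We use two published facts.

- The Matérn RKHS is the Sobolev space $H^{\nu+p/2}([0,1]^p)$, with an equivalent norm [15].
- If a compact subset of a Hilbert space lies within $O(i^{-\alpha})$ of some $i$-dimensional subspace for every $i$, then its greedy errors are also $O(i^{-\alpha})$ [3].

These give the known rate $s_i\asymp i^{-\alpha}$ (cf. [14]), as follows. Extend Sobolev functions linearly and boundedly to a larger torus, and truncate their Fourier series at frequency $N$. The uniform error on the unit ball is $O(N^{-\nu})$. So all $k_z$ lie within $O(N^{-\nu})$ of one subspace of dimension $O(N^p)$, and $s_i=O(i^{-\alpha})$.

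Conversely, any $i-1$ points miss some open cube of side $\Omega(i^{-1/p})$. A smooth bump of height $1$ on that cube has norm $O(i^\alpha)$ and vanishes at those points. Hence $s_i=\Omega(i^{-\alpha})$.

The Gaussian RKHS embeds continuously in every Sobolev space on the cube. The same upper bound gives $s_i=O(1/i)$, so $\Gamma_m\asymp1$.

**Minimax rates.** The proof of Theorem 3 shows that the minimax regret is of order $\sqrt{T\Gamma_{m_*}/m_*}$. The values are as follows, with $m_*=T$ when $\Delta=0$.

| Case | Order of $\Gamma_m$ | Order of $m_*$ |
|---|---|---|
| $\alpha<1/2$ | $m^{1-2\alpha}$ | $\min\{T,(T/\Delta)^{2/(2\alpha+1)}\}$ |
| $\alpha=1/2$ | $\log(em)$ | $\min\{T,(T/\Delta)\sqrt{\log(eT/\Delta)}\}$ |
| $\alpha>1/2$, or Gaussian | $1$ | $\min\{T,T/\Delta\}$ |

Substitution gives the last three rows of Table 1 and the Gaussian rate.

**CoRectron.** For $1\le\lambda\le T$, let $i=\lfloor(T/\lambda)^{1/(2\alpha+1)}\rfloor$. Lemma 6, with profile $(s_l)$, $c=1/\lambda$ and $2^L\asymp i$, gives $\gamma_T(\lambda)=O(i)$.

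For the reverse bound, repeat each of the first $i$ greedy points $b=\lfloor T/i\rfloor$ times. If $K$ is the kernel matrix of these $i$ points, the $l$-th Schur complement of $I+bK/\lambda$ is at least $1+bs_l^2/\lambda$. So $\gamma_T(\lambda)\ge i\log(1+bs_i^2/\lambda)=\Omega(i)$. Hence

$$\gamma_T(\lambda)\asymp(T/\lambda)^{1/(2\alpha+1)}.$$

Put $\lambda_*=\max\{T^{1/(2\alpha+2)},\Delta\}$ and $\gamma_*=\gamma_T(\lambda_*)$. Then

$$\gamma_*+\sqrt{\Delta\gamma_*}\asymp\sqrt{\lambda_*\gamma_*}\asymp T^{1/(2\alpha+2)}+\sqrt T\,(\Delta/T)^{\alpha/(2\alpha+1)}.$$

At $\lambda=\lambda_*$, the upper bound (1) has this order. The function $\gamma_T(\lambda)$ is nonincreasing, and $\lambda\gamma_T(\lambda)$ is nondecreasing. So Theorem 1 gives regret $\Omega(\gamma_*+\sqrt{\Delta\gamma_*})$ when $\bar\lambda\le\lambda_*$, and $\Omega(\sqrt{\lambda_*\gamma_*})$ when $\bar\lambda\ge\lambda_*$. This proves the first row of Table 1. ∎
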